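# The Number of Generating Vectors Needed by the Discretely-Discontinuous Galerkin Coarse Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

The discretely-discontinuous Galerkin coarse grid of Edwards and Bridson restricts $m$ generating vectors to each subdomain. We ask how small the two-level Schwarz condition number can be when these vectors are arbitrary. We treat Dirichlet problems on a uniform grid in a cube of dimension $d\ge2$, with sufficiently many subdomains. For the Poisson problem on box subdomains, with overlap proportional to $H$, the optimum has order $H/h$ with one vector, $\log(H/h)$ with two, and $1$ with three, in every such dimension. For second-order systems with $r$ components, the same rates occur at $m=r$, $r+1$ and $r+2$. The lower bounds hold for every partition into subdomains of diameter $O(H)$ and comparable size. They extend to equations of order $2q$, with $r$ the dimension of the polynomials of degree below $q$. On all these partitions, $r+d$ vectors remove the dependence on $H/h$. In two and three dimensions, some partitions require that many.

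## 1 Introduction

The convergence of a two-level domain decomposition (DD) solver depends on its coarse grid. Non-smoothed aggregation gives an especially convenient one, since every coarse basis function lives on a single subdomain. Such functions generally jump at subdomain boundaries. The energy of the jumps grows with the ratio $H/h$ of subdomain size to mesh size.

Edwards and Bridson [1] strengthen aggregation by supplying several *generating vectors*, which span the polynomials of degree $p$. Their discretely-discontinuous Galerkin (DDG) method needs far fewer iterations as $p$ grows, but they point out that a dependence on $H/h$ remains. Their algorithm accepts any vectors, so it is natural to ask what the best ones would achieve.

For the Poisson problem on sufficiently many box subdomains with overlap $\delta$, we prove

$$
\inf_{\text{choices of }m\text{ vectors}}\kappa\ \asymp\ \frac H\delta+
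\begin{cases}
H/h, & m=1,\\
\log(H/h), & m=2,\\
1, & m\ge3\text{ fixed},
\end{cases}
\tag{1}
$$

where $\kappa$ is the condition number. The threshold is three in every dimension $d\ge2$. In three dimensions this is fewer vectors than the linear polynomials require.

The rates have a geometric explanation. With $m$ vectors, the discontinuities of a good coarse approximation can be confined to a set of codimension $m$. Such a singularity, cut off at scale $h$, has relative energy $H/h$ in codimension one, $\log(H/h)$ in codimension two, and $O(1)$ in codimension three. Most of the work is in proving that no choice of vectors avoids these costs.

We also treat systems, higher-order equations and irregular partitions. All results concern uniform grids with Dirichlet conditions. They cover both the additive preconditioner and the symmetric multiplicative one used in [1].

## 2 Related Work

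With the constant vector alone, DDG is ordinary aggregation, whose condition number for the Poisson problem is $O(H/h)$ [2, 3]. Polynomial enrichment has since been analyzed for discontinuous Galerkin discretizations [4], and for conforming ones by Polverino, Feder and Heltai [5] and by Badia and Manyer [6]. At fixed degree, these estimates still grow with $H/h$. Spectral methods instead select the vectors from local eigenproblems, with a threshold determining their number [7].

Smoothed aggregation [8] and partition of unity spaces [9] remove the jumps by letting basis functions overlap. Park [10] obtains the bound $(H/\delta)^{2q-1}$ for equations of order $2q$ by multiplying a partition of unity by the $r$ polynomials of degree below $q$. Any such space can be cut along subdomain boundaries and placed inside a DDG space. If each subdomain meets $d+1$ supports, this takes $r(d+1)$ generating vectors. We reduce the count to $r+d$, and to $r+2$ for second-order problems on boxes.

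Brenner [11] proved that the dependence on $H/\delta$ is sharp for standard coarse spaces. Ye [12] gives approximation lower bounds for spaces built from local information about a rough coefficient. Our lower bounds already hold for constant coefficients, and they allow the vectors to depend on the whole problem.

Several ingredients come from elsewhere. Staggered families of cubes go back to the work of Kolmogorov and Ostrand on Hilbert's thirteenth problem [13]. We combine them with the redundancy of a Reed–Solomon code [14] and a Whitney partition of unity [15]. The special role of codimension three is familiar from Sobolev maps between manifolds [16]. Section 5.6 uses the growing discs introduced by Jerrard [17] and Sandier [18] for Ginzburg–Landau vortices.

## 3 Preliminaries

We choose units in which $H=1$ and $h=1/n$, with $n$ an integer. *Nodes* are points of $h\mathbb Z^d$, where $d\ge2$. The domain $\Omega$ consists of the nodes in $[0,N)^d$, with $N$ an integer. Distances between nodes use the maximum norm. Table 1 collects the main symbols.

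**Table 1.** Main symbols.

| Meaning | Symbol |
|---|---|
| coarsening factor $H/h$ | $n$ |
| width of the domain, in subdomains | $N$ |
| overlap, in units of $H$ | $\delta$ |
| order of the equation; number of components | $2q$; $s$ |
| $\mathbb R^s$-valued polynomials of degree below $q$ | $Z$ |
| dimension of $Z$ | $r=s\binom{d+q-1}{d}$ |
| number of generating vectors | $m$ |
| condition number; splitting constant | $\kappa$; $K$ |

Functions $u:\Omega\to\mathbb R^s$ are extended by zero. With forward difference quotients $D^\alpha$, put

$$
\|u\|_U^2=h^d\sum_{x\in U}|u(x)|^2,\qquad |u|_{j,U}^2=\sum_{|\alpha|=j}\|D^\alpha u\|_U^2 .
$$

We omit $U$ when summing over all nodes. We assume that the symmetric system matrix couples only nodes within distance $C_0h$, and that its form satisfies

$$
C_0^{-1}|u|_q^2\le a(u,u)\le C_0|u|_q^2 .
\tag{2}
$$

This includes the usual Poisson stencils and the squared discrete Laplacian with zero extension. By Korn's inequality it also includes multilinear elements for compressible elasticity, where $r=d$.

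A partition of $\Omega$ into subdomains $\Omega_i$ is *balanced* if each has diameter at most $C_0$ and at least $n^d/C_0$ nodes. All our partitions are balanced, so a unit cube meets a bounded number of subdomains. We require no connectedness or boundary regularity. The *box partition* consists of the lattice unit cubes $t+[0,1)^d$, $t\in\mathbb Z^d$, in the domain.

Let $\tau(x)$ be the largest radius $t\le1$ for which the open ball about the node $x$ meets at most $d$ subdomains. Note that $\tau\ge h$. The partition has *isolated junctions* if

$$
\tau(x)\ge C_0^{-1}\min\{1,\operatorname{dist}(x,X)\}
$$

for some set $X$ with at most $C_0$ points per unit cube. The tilings by hexagons and by truncated octahedra give examples, after small boundary pieces are merged with neighbors.

For $h\le\delta\le1$, the local space $V_i$, $i\geq1$, consists of the functions on $\Omega$ supported at distance less than $\delta$ from $\Omega_i$. The coarse space $V_0$ is spanned by the restrictions of the $m$ generating vectors to the sets $\Omega_i$. Thus $V_0$ may be any direct sum of spaces of dimension at most $m$, one on each subdomain. All subspace solves are exact.

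Let $K$ be the least constant such that every $u$ has a splitting

$$
u=\sum_{i\ge0}u_i,\qquad u_i\in V_i,\qquad \sum_{i\ge0}a(u_i,u_i)\le K\,a(u,u).
\tag{3}
$$

Section 6 shows that $K\ge c$ and that $\kappa\asymp K$ for both preconditioners. It therefore suffices to estimate $K$.

Positive constants $c$ and $C$ depend only on $d,q,s,m,C_0$. Throughout, $n$ exceeds a constant with the same dependence.

## 4 The Coarse Grid

We use $M\ge r$ staggered tilings, which we call colors. Each tile stores one number, and any $r$ overlapping tiles determine a polynomial in $Z$. Near the wall of one tile, the other colors can take over.

Fix an integer $b\ge1$. The *blocks* of color $j\in\{0,\dots,M-1\}$ are

$$
B=b\big(j(1,\dots,1)+Mt+[0,M)^d\big),\qquad t\in\mathbb Z^d .
$$

Each block has a *core* $B'$, a subset of its nodes chosen in Section 5.2. The *depth* $\rho_j(x)$ is the distance from $x$ to the nearest node outside $B'$, where $B$ is the block of color $j$ containing $x$.

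The depth is 1-Lipschitz. This is clear within a block, and nodes $x,y$ in different blocks both have depth at most $|x-y|$. Hence

$$
\sigma(x)=\text{the }r\text{th largest of }\rho_0(x),\dots,\rho_{M-1}(x)
$$

is also 1-Lipschitz. Our choices will always give $h\le\sigma\le bM$.

Choose linear functionals $\lambda_0,\dots,\lambda_{M-1}$ on $Z$, and give the block above the functional

$$
\lambda_B(z)=\lambda_j\big(z(\cdot+bMt)\big).
$$

We require that any $r$ blocks with distinct colors and a common point have independent functionals. Up to translation by $bM\mathbb Z^d$, there are finitely many such configurations. Each has a determinant that is a nonzero polynomial in the $\lambda_j$, because translation is invertible on $Z$. A generic choice therefore works, independently of $n$. For $q=1$ one can take the Vandermonde functionals $\lambda_j(z)=z_1+jz_2+\dots+j^{r-1}z_r$.

For each node $y$, let $J(y)$ be a set of $r$ blocks in which $y$ is deepest. Let $\{p_{y,B}:B\in J(y)\}$ be the basis of $Z$ dual to their functionals. These polynomials and their derivatives are uniformly bounded within any fixed distance of $y$.

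Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1/4$ and $0$ for $|x|\ge1/2$. Define

$$
g_y(x)=\Big(\frac h{\sigma(y)}\Big)^d\chi\Big(\frac{x-y}{\sigma(y)}\Big),\qquad
\psi_y=\frac{g_y}{\sum_{y'}g_{y'}},\qquad
\phi_B=\sum_{y:\,B\in J(y)}\psi_y\,p_{y,B}.
$$

**Lemma 1.** *The function $\phi_B$ vanishes at nodes outside $B'$, and*

$$
\sum_B\lambda_B(z)\phi_B=z\quad(z\in Z),\qquad
|D^\alpha\phi_B(x)|\le C\sigma(x)^{-|\alpha|}\quad(|\alpha|\le q).
\tag{4}
$$

*Proof.* If $|x-y|\le\sigma(x)/5$, then $\frac45\sigma(x)\le\sigma(y)\le\frac65\sigma(x)$ and the cutoff in $g_y(x)$ equals $1$. There are at least $(\sigma(x)/5h)^d$ such nodes $y$, so $\sum_yg_y\ge6^{-d}$.

If $g_y(x)\ne0$, then $|x-y|<\sigma(y)/2$. Thus $x$ lies in the core of every block of $J(y)$, which proves the support claim. Also $\sigma(y)\asymp\sigma(x)$, so there are at most $C(\sigma(x)/h)^d$ such nodes $y$.

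Since $\sigma\ge h$, its values on a difference stencil are comparable. It follows that $\sum_y|D^\alpha g_y|\le C\sigma^{-|\alpha|}$. The discrete product and quotient rules give the same bound for $\sum_y|D^\alpha\psi_y|$, and then for $|D^\alpha\phi_B|$.

The identity follows from $\sum_{B\in J(y)}\lambda_B(z)p_{y,B}=z$ and $\sum_y\psi_y=1$. ∎

Suppose each subdomain meets at most $m$ cores. On that subdomain, we take the generating vectors to be the corresponding functions $\phi_B$. Then $V_0$ contains $\phi_B|_\Omega$ for every block.

## 5 Coarse Grid Analysis

We prove the following bounds under the assumptions of Section 3.

**Theorem 1 (boxes).** *On the box partition, for every $k\ge0$ there are $m=r+k$ generating vectors with*

$$
\kappa\le C\Big(\frac H\delta\Big)^{2q-1}+C\begin{cases}
1,&k\ge\min(d,2q),\\
\log(H/h),&k=2q-1<d,\\
(H/h)^{2q-1-k},&\text{otherwise.}
\end{cases}
$$

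*If $N\ge3$, every choice of $m$ vectors has $\kappa\ge c(H/\delta)^{2q-1}$.*

**Theorem 2 (irregular partitions).**

(a) *There are $r+d$ vectors, independent of the partition, for which $\kappa\le C(H/\delta)^{2q}$ on every balanced partition.*

(b) *If $q=1$ and the partition has isolated junctions, there are $r+d-1$ vectors with $\kappa\le C((H/\delta)^2+\log(H/h))$ for $d=2$, and $\kappa\le C(H/\delta)^2$ for $d\ge3$.*

**Theorem 3 (lower bounds).** *Let $\gamma=4q+2d+9$. The following hold for every overlap $h\le\delta\le H$ and every choice of $m$ generating vectors.*

(a) *On every balanced partition, if $m\le r$ and $N\ge(H/h)^\gamma$, then $\kappa\ge cH/h$.*

(b) *On every balanced partition, if $m\le r+1$ and $N\ge(\log(H/h))^\gamma$, then $\kappa\ge c\log(H/h)$.*

(c) *On the three-dimensional balanced partition of Section 5.7, if $m\le r+2$ and $N\ge(H/h)^\gamma$, then $\kappa\ge c\log(H/h)$.*

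For $q=1$ and $N\ge(H/h)^\gamma$, Theorems 1 and 3 give (1), with the three cases at $m=r$, $m=r+1$ and $m\ge r+2$. Some condition on $N$ is necessary, since a fixed number of generously overlapping subdomains needs no coarse grid.

### 5.1 Upper Bound Using the Depth

Let $Q$ range over the lattice unit cubes. For the coarse grid of Section 4 we show

$$
K\le C(\beta\delta^{-2q}+E),\qquad E=\sup_Q\ h^d\sum_{x\in Q}\sigma(x)^{-2q},
\tag{5}
$$

where $\beta=\delta$ for boxes and $\beta=1$ in general. The treatment of small overlap follows the standard argument [19, Chapter 3].

Given $u$, let $\pi_Bu$ be its least-squares fit from $Z$ on the nodes of $B$. Set $c_B=\lambda_B(\pi_Bu)$ if $B\subset[0,N)^d$, and $c_B=0$ otherwise. Then $u_0=\sum_Bc_B\phi_B$ vanishes outside $\Omega$ and belongs to $V_0$.

Let $Q^*$ be the cube concentric with $Q$ of side $2bM+5$, and put $\mu_Q=|u|_{q,Q^*}$. Then $\sum_Q\mu_Q^2\le C|u|_q^2$. Repeated use of the discrete Poincaré inequality gives $z_Q\in Z$ with

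$$
|u-z_Q|_{j,Q^*}\le C\mu_Q\qquad(0\le j\le q).
\tag{6}
$$

If $Q^*\not\subset[0,N)^d$, then $u$ vanishes on a unit cube in $Q^*$. In that case (6) bounds $z_Q$ itself by $C\mu_Q$, and we may take $z_Q=0$.

In either case, $|c_B-\lambda_B(z_Q)|\le C\mu_Q$ for every block within distance $1$ of $Q$. By (4),

$$
|D^\alpha(u_0-z_Q)|\le C\mu_Q\,\sigma^{-|\alpha|}\quad\text{on }Q\qquad(|\alpha|\le q).
\tag{7}
$$

In particular, $|u_0|_q^2\le CE|u|_q^2$.

To split the remainder, assign each node outside $\Omega$ to the subdomain of its coordinatewise projection onto $\Omega$. Convolve the resulting indicator functions with $\chi(x/\delta)$, normalized to have sum one. This gives a partition of unity $\theta_i$ of bounded multiplicity, with $|D^\alpha\theta_i|\le C\delta^{-|\alpha|}$. Set $u_i=\theta_i(u-u_0)\in V_i$.

For boxes, let $\Gamma$ be the nodes within $C\delta$ of a face of a lattice unit cube. Otherwise, let $\Gamma$ contain all nodes. For $j<q$,

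$$
h^d\,\#(\Gamma\cap Q)\le C\beta,\qquad |u-z_Q|_{j,\Gamma\cap Q}^2\le C\beta\mu_Q^2 .
\tag{8}
$$

For boxes, the second bound follows from (6) and the inequality $\max|v|^2\le Ch\sum(|v|^2+|Dv|^2)$ on grid segments of unit length. Therefore

$$
\begin{aligned}
\sum_{i\ge1}|u_i|_q^2
&\le C|u-u_0|_q^2+C\sum_{j<q}\delta^{2j-2q}|u-u_0|_{j,\Gamma}^2
&&\text{product rule}\\
&\le C\sum_Q\mu_Q^2\Big(1+E+\beta\delta^{-2q}+\sum_{j<q}h^d\sum_{\Gamma\cap Q}\delta^{2j-2q}\sigma^{-2j}\Big)
&&\text{(7) and (8)}\\
&\le C(\beta\delta^{-2q}+E)\,|u|_q^2
&&\delta^{2j-2q}\sigma^{-2j}\le\delta^{-2q}+\sigma^{-2q}.
\end{aligned}
$$

This proves (5).

### 5.2 Choosing the Cores

**Boxes.** Take $b=1$ and $M=r+k$, and let each core contain all nodes of its block. Each subdomain lies in one block of each color, and $\sigma\ge h$.

Suppose $\sigma(x)\le t<1/2$. Then at least $k+1$ colors have depth at most $t$. For each such color $j$, some coordinate of $x$ is within $t$ of $j+M\mathbb Z$. One coordinate cannot serve two colors, so $k+1$ different coordinates are within $t$ of an integer.

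This is impossible for $k\ge d$, and then $E\le C$. Otherwise, for $t\ge h$ it happens on a fraction at most $Ct^{k+1}$ of the nodes of $Q$. Hence

$$
E\le C\sum_{t=2^{-l}\in[h,1]}t^{\,k+1-2q}.
$$

With (5), this is the upper bound of Theorem 1.

**General partitions.** Take $M=r+d$ and a fixed integer $b>6C_0+6$. Let $B'$ contain the nodes farther than $C_0$ from the complement of $B$. Each subdomain meets at most one core of each color. We can therefore use the generating vectors

$$
F_j=\sum_{B\text{ of color }j}\phi_B ,
$$

which do not depend on the partition.

Each coordinate of a node is closer than $b/2$ to the walls of at most one color. At least $r$ colors therefore have depth at least $b/2-C_0>2C_0+3$. Thus $E\le1$, proving Theorem 2(a).

**Dropping a color.** Start from the preceding cores. Whenever $\Omega_i$ meets cores of all $r+d$ colors, fix $x_i\in\Omega_i$ and find a color of least original depth at $x_i$. Delete the nodes of $\Omega_i$ from the core of that color. Each subdomain now meets at most $r+d-1$ cores.

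We claim that the new depths satisfy $\sigma\ge\tau$. The open ball of radius $\tau(x)$ about $x$ meets at most $d$ subdomains. There are two cases.

- If all original depths at $x$ are at least $\tau(x)$, then at most $d$ colors lose nodes in this ball. At least $r$ colors retain depth at least $\tau(x)$.
- Otherwise, some original depth at $x$ is below $1$. A subdomain that meets the ball has $|x_i-x|\le C_0+1$. The color it deletes therefore had depth at most $C_0+2$ at $x_i$, and at most $2C_0+3$ at $x$. The $r$ colors of depth greater than $2C_0+3$ lose no nodes in the ball.

This proves the claim. With isolated junctions, $\tau\le t$ on a fraction at most $Ct^d$ of each $Q$, for $h\le t\le1$. For $q=1$ we obtain $E\le C\sum_{t=2^{-l}\in[h,1]}t^{d-2}$, which proves Theorem 2(b).

### 5.3 Lower Bound Using the Overlap

Consider the box partition with $N\ge3$. Let $\Sigma$ be the nodes of $[1,2)^d$ with $x_1=1$, and write $[u]^2=h^{d-1}\sum_\Sigma|u|^2$.

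Fix $m+1$ smooth bumps with disjoint supports in $(0,3)^d$, each nonzero somewhere on the open face. On their span, $|u|_q^2\le C[u]^2$. The restrictions of $V_0$ to $\Sigma$ have dimension at most $m$. Hence some nonzero $u$ in the span is orthogonal to all of them on $\Sigma$.

Split $u$ as in (3). Every local part vanishes either for $x_1\le1-\delta$ or for $x_1\ge1+\delta$. Summing differences $q$ times along $x_1$ and using Cauchy–Schwarz gives $[u_i]^2\le C\delta^{2q-1}|u_i|_q^2$. Thus

$$
c|u|_q^2\le[u]^2\le[u-u_0]^2\le C\sum_{i\ge1}[u_i]^2\le C\delta^{2q-1}K|u|_q^2 .
$$

This completes Theorem 1.

### 5.4 Lower Bounds Using Hyperplanes

A good coarse grid must approximate the coordinate functions. If it has few generating vectors, these approximations satisfy an affine relation on each subdomain, up to a small error. We prove this without assuming that $V_0$ contains any polynomial.

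Let $U(x)=\{x+jh\mathbf e_1:0\le j\le C_1\}$. Van der Waerden's theorem [20] states that every coloring of a sufficiently long integer interval, with a given number of colors, has a monochromatic $q$-term arithmetic progression. A segment of length at most $1$ meets a bounded number of subdomains. We can thus fix $C_1\ge2q$ so that every $U(x)\subset\Omega$ contains a $q$-term progression lying in one subdomain. For $q=1$ this is just a node.

**Lemma 2.** *Suppose $m\le r+k-1$ with $1\le k\le d$. Let $L$ be an integer with*

$$
L\ge(\log n)^2,\qquad K\le\sqrt L,\qquad N\ge L^{2q+d+4}.
\tag{9}
$$

*After an integer translation of coordinates, the window $W=[-2L,2L]^d$ lies in the domain and has the following properties. There are an $\mathbb R^k$-valued grid function $w$ and an $\mathbb R^r$-valued grid function $f$ for which*

$$
\varepsilon=1+|w-(x_1,\dots,x_k)|^2+|Dw|^2+|f|^2+|Df|^2
\quad\text{satisfies}\quad h^d\sum_W\varepsilon\le CKL^d .
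\tag{10}
$$

*Each subdomain $\Omega_i$ meeting $[-L-2,L+2]^d$ has an affine hyperplane $\Pi_i\subset\mathbb R^k$. If $|x|\le L+1$ and $U(x)$ contains a $q$-term progression in $\Omega_i$, then*

$$
\operatorname{dist}(w(x),\Pi_i)\le\max_{y\in U(x)}|w(y)-w(x)|+CL^{-4}\max_{U(x)}|f| .
\tag{11}
$$

*Proof.* We first choose the window. In a splitting (3), the local parts have supports of bounded diameter and bounded multiplicity. The discrete Friedrichs inequality gives

$$
\sum_{j\le q}|u-u_0|_j^2\le C\sum_{i\ge1}|u_i|_q^2\le CK|u|_q^2 .
$$

Fix a smooth cutoff $\zeta$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. For each vector monomial $p$ of degree at most $q$, apply this estimate to $u=\zeta(x/N)p(x)$, which satisfies $|u|_q^2\le CN^{d+2\deg p-2q}$. Call the coarse part $\tilde p$, and extend $p\mapsto\tilde p$ linearly.

The cube $[N/3,2N/3]^d$ contains at least $c(N/L)^d$ disjoint windows of side $4L$ with integer centers. Sum the squared errors with weights $N^{2q-2\deg p}$ and average over these windows. On one of them, all the monomials satisfy

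$$
\sum_{j\le q}|\tilde p-p|_{j,W}^2\le CKL^dN^{2\deg p-2q}.
\tag{12}
$$

Move the origin to its center. A new monomial of degree $j$ is a combination of old ones of degree $j'\le j$, with coefficients $O(N^{j-j'})$. So (12) also holds for the new monomials.

Let $\partial$ denote $D_1^{q-1}$ applied to the first component. Choose polynomials $p_1,\dots,p_k$ of degree $q$, with bounded coefficients, such that $\partial p_l=x_l$. Set $w_l=\partial\tilde p_l$. Let the components of $f$ be $N\partial(\tilde z-z)$, as $z$ runs through the monomial basis of $Z$. Then (12) gives (10).

Next we find the hyperplanes. The subdomains in question lie in $W$. Writing $|z|$ for the coefficient norm on $Z$, we have

$$
\|z\|_{\Omega_i}\ge cL^{1-q}|z| .
\tag{13}
$$

Indeed, recentering at a node of $\Omega_i$ changes the coefficient norm by a factor at most $CL^{q-1}$. Nonzero polynomials have null zero sets. By compactness, there is therefore a $c>0$ such that, for large $n$, a polynomial of unit norm is smaller than $c$ on at most $n^d/(2C_0)$ nodes of $[-C_0,C_0]^d$. The subdomain has at least twice that many nodes.

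By (9) and (12), the error $\|\tilde z-z\|_{\Omega_i}\le C(KL^d)^{1/2}|z|/N$ is at most half the right side of (13). Thus the functions $\tilde z|_{\Omega_i}$ form an $r$-dimensional subspace of $V_0|_{\Omega_i}$, whose codimension is less than $k$. There are consequently a unit vector $\nu_i\in\mathbb R^k$ and $z_i\in Z$ with

$$
\sum_l\nu_{il}\,\tilde p_l-\tilde z_i=0\quad\text{on }\Omega_i .
\tag{14}
$$

The same estimates give $|z_i|\le CL^{q-1}\big(L^q+(KL^d)^{1/2}\big)\le CL^{2q+d}$. Since $\partial z_i$ is constant, we may define $\Pi_i=\{y:\nu_i\cdot y=\partial z_i\}$.

Take the difference quotient of order $q-1$ of the first component of (14) along the given progression. It is zero. A difference quotient with step $th$ is an average of $t$ quotients with step $h$. Hence a convex combination of the values of

$$
\nu_i\cdot w-\partial z_i-\partial(\tilde z_i-z_i)
$$

on $U(x)$ is zero. The last term is at most $C|z_i||f|/N\le CL^{-4}|f|$ in size, which proves (11). ∎

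For the next two subsections, restrict to a grid plane parallel to the $x_1x_2$-plane, with its other coordinates in $[-L,L]$. By averaging, choose it so that $h^2\sum\varepsilon\le CKL^2$ on its intersection with $W$.

On a unit square, the discrete Sobolev inequality [21, Section 4.9] states that

$$
\max|f|^2\le C\log n\cdot h^2\sum(|f|^2+|Df|^2).
$$

By (9), it gives $|f|^2\le CL^3$ on our slice. So for each node $x$ of the slice in $[-L,L]^2$, some subdomain meeting $U(x)$ satisfies

$$
\operatorname{dist}(w(x),\Pi_i)\le\max_{y\in U(x)}|w(y)-w(x)|+L^{-2}.
\tag{15}
$$

### 5.5 The Cost of Jumps

We prove Theorem 3(a). We may assume $K\le n$. Apply Lemma 2 with $k=1$ and $L=n^2$. The hyperplanes are now points.

By averaging, choose a grid line in the slice, parallel to $\mathbf e_1$ and with $|x_2|\le L$, such that $h\sum\varepsilon\le CKL$ on its intersection with $W$. Let $\omega(x)=\max_{y\in U(x)}|w(y)-w(x)|$. On the segment $|x_1|\le L$ we have $\sum\omega^2\le ChKL$.

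The mean square of $w-x_1$ is at most $CK\le C\sqrt L$. So $w$ takes values both below $-L/4$ and above $L/4$ on this segment.

Only $CL$ points $\Pi_i$ occur in (15) along the segment. For a small constant $c_1>0$, let $Y$ be the points of $[-L/4,L/4]$ at distance at least $c_1$ from all of them. Then $|Y|\ge L/4$.

Each point of $Y$ lies between $w(x)$ and $w(x+h\mathbf e_1)$ for some node $x$ of the segment. At that node, (15) gives $c_1\le2\omega(x)+L^{-2}$, so $\omega(x)\ge c_1/3$. Therefore

$$
\frac L4\le\sum_{\omega\ge c_1/3}\omega\le\frac3{c_1}\sum\omega^2\le ChKL,
$$

and $K\ge cn$.

### 5.6 The Cost of Vortices

We prove Theorem 3(b). We may assume $K\le\log n$. Apply Lemma 2 with $k=2$ and $L=\lceil(\log n)^2\rceil$. Interpolate $w$ linearly on the right triangles of the slice, so that

$$
\int_{[-L,L]^2}\big(|\nabla w|^2+|w-x|^2\big)\le CKL^2 .
\tag{16}
$$

We first show that a few tiny triangles must cover a large area of the target. We then show that this costs energy at every larger scale.

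Now let $\omega(x)$ be the largest value of $|w(y)-w(x)|$ over nodes $y$ of the slice within $C_1h$ of $x$. Call $x\in[-L,L]^2$ *bad* if $\omega(x)>L^{-2}$. Since $\sum\omega^2\le CKL^2$, there are at most $CKL^6\le L^7$ bad nodes.

By (15), a triangle with a vertex that is not bad is mapped within $3L^{-2}$ of a line $\Pi_i$. There are at most $CL^2$ such lines. The corresponding strips cover area at most $CL$ in $[-L/4,L/4]^2$.

By (16), some frame $\ell\le|x|_\infty\le\ell+1$, with integer $\ell\in[L/2,L-1]$, contributes at most $CKL$ to the integral. Let $\theta$ fall linearly in $|x|_\infty$ from $1$ inside the frame to $0$ outside it, and set

$$
w^*=x+\theta\,(w-x).
$$

This map is the identity outside the frame. The image of the frame has area at most $\int_{\rm frame}|\nabla w^*|^2\le CKL$.

Remove this image and all the strips from $[-L/4,L/4]^2$. Since $K\le\sqrt L$, the remaining set $Y$ has area at least $L^2/8$. The map $w^*$ has degree one about each point of $Y$. All preimages of such a point lie in triangles whose vertices are bad.

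We now grow discs as in [17, 18]. Start with a closed Euclidean disc of radius $2h$ about each bad node. Whenever two discs meet, replace them by a disc containing both, with radius equal to the sum of theirs. Between mergers, keep the centers fixed and let each radius grow according to $\dot R=R$.

There are finitely many mergers. The total radius is at most $2hL^7e^t$ at time $t$, so it stays at most $1$ until

$$
t_*=\log\frac1{2hL^7}\ge\frac12\log n .
$$

Between mergers, the discs are disjoint and contain all preimages of $Y$ in their interiors. The winding numbers of the curves $w^*(\partial\Delta)$ about a point of $Y$, summed over the discs $\Delta$, therefore equal one. The points with nonzero winding number for a closed curve lie in a disc whose radius is half its length. Their area is at most its squared length. Thus

$$
\begin{aligned}
L^2/8&\le\sum_\Delta\Big(\int_{\partial\Delta}|\nabla w^*|\Big)^2&&\text{the curves enclose }Y\\
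&\le2\pi\sum_\Delta R_\Delta\int_{\partial\Delta}|\nabla w^*|^2&&\text{Cauchy–Schwarz.}
\end{aligned}
$$

Integrate over $0\le t\le t_*$, using $R_\Delta\,dt=dR_\Delta$. The swept annuli have disjoint interiors and lie in $[-L-2,L+2]^2$. Hence

$$
\frac{t_*L^2}8\le2\pi\int_{[-L-2,L+2]^2}|\nabla w^*|^2\le CKL^2,
$$

and $K\ge c\log n$.

### 5.7 A Partition That Needs One More Vector

Let $d=3$. For $i\in\{0,\dots,N\}^3$, define

$$
\Omega_i=\big\{x\in\Omega\cap(i+[-1,1)^3):\ x/h\equiv i\pmod 2\text{ in each coordinate}\big\}.
$$

In each lattice unit cube, the eight parity classes of nodes belong to the subdomains indexed by its eight corners. This partition is balanced with $C_0=27$.

To prove Theorem 3(c), assume $K\le\log n$ and apply Lemma 2 with $k=3$ and $L=\lceil n^{1/5}\rceil$. Translate the subdomain indices along with the coordinates.

For $t\in\mathbb Z^3\cap[-L,L]^3$, let $\varepsilon_t$ be the mean of $\varepsilon$ on $t+[0,1)^3$. By averaging, this cube contains a cubical cluster of $(C_1+2)^3$ nodes on which $\varepsilon\le C\varepsilon_t$. Let $x_t$ be the lowest corner of the cluster.

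Apply (11) at the eight nodes $x_t+h\{0,1\}^3$, using progressions of step $2h$. For every $i\in t+\{0,1\}^3$ we obtain

$$
\operatorname{dist}(w(x_t),\Pi_i)\le C(h+L^{-4})\sqrt{\varepsilon_t}\le CL^{-4}(KL^3)^{1/2}\le CL^{-9/4}.
$$

Let $g$ interpolate the values $g(t)=w(x_t)$ linearly on the standard triangulation of the unit lattice in $[-L,L]^3$. It maps each cube $i+[-1,0]^3$ within $CL^{-9/4}$ of the plane $\Pi_i$. Its image therefore covers volume at most $CL^3L^2L^{-9/4}\le L^3/2$ in $[-L/2,L/2]^3$.

The displacement $\xi=g-x$ satisfies $|\xi(t)|^2\le C\varepsilon_t$ at the lattice points. Hence

$$
\int\big(|\xi|^2+|\nabla\xi|^2\big)\le CKL^3 .
\tag{17}
$$

For $1\le R\le L/2$, truncate the displacement in the Euclidean norm:

$$
g_R=x+\xi\min(1,R/|\xi|).
$$

By Brouwer's fixed point theorem, the image of $g_R$ contains $[-L/2,L/2]^3$. Where $|\xi|\le R$ we have $g_R=g$. So the set $\{|\xi|>R\}$ must cover at least half of that volume.

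On this set, $\nabla g_R-I$ has rank at most two and norm at most $R|\nabla\xi|/|\xi|$. The cubic term in the determinant vanishes, and the area formula gives

$$
\frac{L^3}2\le\int_{|\xi|>R}|\det\nabla g_R|\le C\int_{|\xi|>R}\Big(1+\frac{R^2}{|\xi|^2}|\nabla\xi|^2\Big).
$$

Sum over $R=1,2,4,\dots$ up to $L/2$. At each point, $\sum_{R<|\xi|}1\le\sum_{R<|\xi|}R^2\le\frac43|\xi|^2$. By (17), we obtain $L^3\log L\le CKL^3$. Thus $K\ge c\log n$, completing Theorem 3.

### 5.8 Proof vs. Practice

The constructions use node coordinates, and their blocks are several subdomains wide. We have not optimized the constants or run experiments, and polynomials may well be faster at moderate $H/h$. With minimal overlap on boxes, Theorem 1 shows that the overlap term dominates for any fixed $m$.

The constants also depend on the equivalence (2). In particular, the elasticity bounds are not uniform in the coefficient contrast or the incompressible limit, and they do not cover slender bodies with free boundaries.

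## 6 Domain Decomposition

It remains to relate $K$ to the preconditioners. The argument is standard [19, Chapter 2], and we include it because we need both directions.

Let $P_i$ be the $a$-orthogonal projection onto $V_i$. The additive operator is $T=\sum_{i\ge0}P_i$. The identity

$$
a(T^{-1}u,u)=\min_{u=\sum u_i}\sum_i a(u_i,u_i)
$$

gives $\lambda_{\min}(T)=1/K$. Each local space is orthogonal to all but a bounded number of the others, so $1\le\lambda_{\max}(T)\le C$. Hence $K\ge c$ and $\kappa(T)\asymp K$.

The multiplicative method sweeps through the subdomains, solves the coarse problem, and sweeps back. Its preconditioned operator is $I-S^*S$, where

$$
S=(I-P_0)(I-P_{\rm last})\cdots(I-P_1).
$$

Its largest eigenvalue is $1$, attained on $V_1$.

Let $y_i\in V_i$ be the successive corrections made when applying $S$ to $u$. Then $u-Su=\sum_iy_i$, and by Pythagoras,

$$
\eta:=\sum_i\|y_i\|_a^2=a\big((I-S^*S)u,u\big).
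$$

In one direction,

$$
\eta=2a\Big(u,\sum_iy_i\Big)-\Big\|\sum_iy_i\Big\|_a^2\le2\sum_ia(P_iu,y_i)\le2\sqrt{a(Tu,u)\,\eta}.
$$

In the other, $P_iu$ is the projection of the sum of the corrections made up to and including $y_i$. For a local space, only a bounded number of these contribute. For the coarse space, $\|P_0u\|_a^2\le\|\sum_iy_i\|_a^2\le C\eta$. Therefore

$$
c\,a(Tu,u)\le\eta\le4a(Tu,u),
$$

and $\kappa(I-S^*S)\asymp K$.

## 7 Model Problems

Table 2 gives the least number of generating vectors for which $\kappa$ can be bounded independently of $H/h$ and $N$, at fixed $H/\delta$. The last column gives the count from a partition of unity, as described in Section 2.

**Table 2.** Consequences of Theorems 1–3.

| Problem | $r$ | Boxes | Worst balanced partition | $r(d+1)$ |
|---|---|---|---|---|
| Poisson, 2D | 1 | 3 | 3 | 3 |
| Poisson, 3D | 1 | 3 | 4 | 4 |
| Elasticity, 2D | 2 | 4 | 4 | 6 |
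| Elasticity, 3D | 3 | 5 | 6 | 12 |
| Biharmonic, 2D | 3 | 5 | 5 | 9 |
| Biharmonic, 3D | 4 | 6 or 7 | 7 | 16 |

For the two second-order problems in 3D, the box count is also exact on partitions with isolated junctions. For elasticity, it is smaller than the number of rigid body modes.

Edwards and Bridson also test the scaling $h=H^2$ on a domain of unit size, which is $N=n$ in our units. Theorems 2(a) and 3(b) both apply in that regime. For the planar Poisson problem in our setting, three suitable vectors give a bounded condition number on every balanced partition, and no two vectors do.

## 8 Discussion

Several cases remain open. On boxes with $d\ge3$ and $q\ge2$, we place the threshold only between $r+2$ and $r+\min(d,2q)$. For higher-order equations, the upper and lower growth rates below the threshold do not match. We also do not know the worst-partition threshold for $d\ge4$.

The upper bounds use the locations of walls and junctions. An algebraic procedure that found such vectors from the matrix and the partition would bring the construction closer to the intended use of DDG.

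## 9 Conclusion

On uniform grids with Dirichlet conditions and generous overlap, the dependence of DDG on $H/h$ can be removed by changing only the generating vectors. For second-order problems on sufficiently many boxes, the best condition numbers with $r$, $r+1$ and $r+2$ vectors have orders $H/h$, $\log(H/h)$ and $1$. No balanced partition lowers the threshold below $r+2$, and none raises it above $r+d$.
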